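# Fractional representation and sharp approximation rates for smooth quasiconvex vector minimization problems with nondegenerate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth pseudoconvex function need not become convex under any increasing change of scale. We prove that one auxiliary variable turns it into a ratio. If $r$ is pseudoconvex with a locally Lipschitz gradient near a compact convex set $C\subset\mathbb R^d$, then $\psi(r(x))=\min_{b>0}f(x,b)/b$ on $C$, with $\psi$ strictly increasing and $f$ jointly convex. This can fail if the gradient is only Hölder continuous.

We then determine how many feasible points are needed for their convex hull to dominate a bounded convex feasible set within $\varepsilon$. For $s$ criteria that are quasiconvex near this set, with $\alpha$-Hölder gradients bounded away from zero, the worst-case order over all normed spaces is exactly $\varepsilon^{-(s-1)/(1+\alpha)}$. For $\alpha=1$ this is the rate of convex problems. Up to logarithms, it persists for analytic pseudoconvex criteria on compact convex sets in $\mathbb R^d$, whose gradients may vanish.

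For Lipschitz gradients bounded away from zero, we also obtain sequential optimality conditions without constraint qualification in reflexive spaces, and nearly matching bounds on the number of evaluations needed to minimize the sum of the criteria.

**AMS subject classifications (2020):** Primary 90C29; Secondary 90C32, 26B25, 90C60.

**Keywords:** Vector optimization; Quasiconvex functions; Fractional programming; Approximate efficient solutions.

## 1 Introduction

Ratios of convex to concave functions are among the best understood nonconvex criteria. The reason is Dinkelbach's transformation [9], which replaces $f/g\le\nu$ by $f-\nu g\le0$. For $\nu\ge0$, the new function is convex in the variable and affine in the level $\nu$. Ed-dahdah, Laghdir, Echchaabaoui and Mabrouk [11] combined this transformation with scalarization and sequential calculus (see [16, 23]). They characterized the approximate weakly efficient solutions of multiobjective fractional programs without constraint qualification. It is natural to ask how much of quasiconvex optimization the fractional model covers.

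For the convex model, this is the level set problem of de Finetti [7] and Fenchel [13]: when is an increasing transform of a quasiconvex function convex? An exponential works when the level surfaces are smooth and uniformly curved. In general no transform works, even for linear fractional functions (see [1, 17]). Rapcsák [22] studies the problem after a change of geodesics. The sublevel sets can always be described by a family of convex inequalities [3, Section 3.4.5], but without control of the dependence on the level.

This dependence matters along an efficient frontier, where several levels vary at once. For $s$ arbitrary bounded criteria, the grid argument of Papadimitriou and Yannakakis [21] gives $O(\varepsilon^{-(s-1)})$ points that dominate all others within $\varepsilon$. For convex criteria one may also take convex combinations, and the theorems of Dudley [10] and Bronshtein and Ivanov [4] reduce the number to $O(\varepsilon^{-(s-1)/2})$; see also [6]. For general smooth quasiconvex criteria, we know of no earlier dimension-free bound better than the grid.

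We study the problem

$$(P)\qquad\begin{cases}\min\,(r_1(x),\dots,r_s(x))\\ x\in C,\\ h_i(x)\in-Z_i^+,\quad i=1,\dots,p,\end{cases}$$

where $C$ is a bounded convex subset of a normed space and the $h_i$ are cone convex. The $r_j$ are quasiconvex, with bounded $\alpha$-Hölder gradients, on a uniform neighborhood of $C$. There are two main results.

1. **Representation (Theorems 3 and 4).** If $\alpha=1$ and $\|\nabla r_j\|$ is bounded away from zero on $C$, then
$$e^{Lr_j(x)}=\min_{b>0}\frac{f_j(x,b)}{b}\qquad(x\in C)$$
for a constant $L$ and an explicit convex function $f_j$. The minimum is attained at $b=1/\|\nabla r_j(x)\|$. Thus $(P)$ is a multiobjective fractional program with $s$ additional real variables. With another change of scale, the gradient may vanish at minimizers. For every $\alpha<1$, the representation can fail.

2. **Approximation (Theorems 6 and 7).** If the gradients are bounded away from zero, the convex hull of $O(\varepsilon^{-(s-1)/(1+\alpha)})$ feasible points dominates the feasible set within $\varepsilon$. The constant does not depend on the dimension or on the $h_i$. For every $\alpha\in(0,1]$, no smaller exponent is valid in all dimensions.

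Both rest on a gradient inequality with a proportionality factor. Such factors occur in the theories of pseudolinear functions [5] and B-vex functions [2], where they may depend on the pair of points in any way. Here the factor is a quotient of two values of one function. We also use skew-symmetric games, suggested by the variational inequalities of linear fractional vector optimization [19, 24].

Section 2 fixes the notation. Section 3 proves the representation and its sharpness. Section 4 contains the sequential optimality conditions and the approximation theorems. Section 5 treats sums of quasiconvex functions and ends with an example.

## 2 Notation, definitions and preliminaries

Let $X$ be a real normed space. We write $\nabla r(x)\in X^*$ for the Fréchet derivative and put $\mathbf n(x):=\nabla r(x)/\|\nabla r(x)\|$ when it is nonzero. A *measure* always means a finitely supported probability measure, and $\operatorname{bar}\mu$ is its barycenter.

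A function is *quasiconvex* if its sublevel sets are convex. If it is also differentiable, then

$$r(w)\le r(z)\ \Longrightarrow\ \langle\nabla r(z),w-z\rangle\le0.\tag{1}$$

It is *pseudoconvex* if $r(w)<r(z)$ implies $\langle\nabla r(z),w-z\rangle<0$. A pseudoconvex function on an open convex set is quasiconvex, and its critical points are minimizers [1].

**Definition 1.** Let $\alpha\in(0,1]$ and $M\ge1$. Let $C\subset X$ be nonempty and convex with diameter at most $M$, and put $\Omega:=\{x:\operatorname{dist}(x,C)<1/M\}$. The class $Q_\alpha(C,M)$ consists of the differentiable quasiconvex functions $r:\Omega\to\mathbb R$ such that

- $\|\nabla r(x)\|\le M$ and $\|\nabla r(x)-\nabla r(x')\|\le M\|x-x'\|^\alpha$ for $x,x'\in\Omega$;
- every zero of $\nabla r$ in $C$ minimizes $r$ over $C$.

For $\gamma\in(0,1]$, the subclass with $\|\nabla r\|\ge\gamma$ on $C$ is denoted by $Q_\alpha(C,M,\gamma)$.

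The oscillation of such a function on $C$ is at most $M^2$. If $C\subset\mathbb R^d$ is compact and $r$ is pseudoconvex with a locally Lipschitz gradient on an open convex neighborhood of $C$, then $r\in Q_1(C,M)$ for large $M$.

In $(P)$, each $Z_i$ is a Banach space preordered by a convex cone $Z_i^+$, and each $h_i:X\to Z_i\cup\{+\infty\}$ is proper and $Z_i^+$-convex. It is *epi-closed* if $\{(x,v):v-h_i(x)\in Z_i^+\}$ is closed. The cone of continuous linear functionals that are nonnegative on $Z_i^+$ is $(Z_i^+)^*$. The feasible set $S$ is convex, and we assume that it is nonempty.

**Definition 2.** Let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_s)\in\mathbb R^s_+$ and $\varepsilon>0$.

- A point $\bar x\in S$ is *weakly $\boldsymbol\varepsilon$-efficient* if no $x\in S$ satisfies $r_j(x)<r_j(\bar x)-\varepsilon_j$ for all $j$.
- A finite set $A\subset S$ is *$\varepsilon$-generating* if for every $x\in S$ there is $z\in\operatorname{conv}A$ with $r_j(z)\le r_j(x)+\varepsilon$ for all $j$. The least size of such a set is $N(\varepsilon)$.

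Besides separation and the minimax theorem, we use two classical results.

**Theorem 1** ([12])**.** Let $V_1,\dots,V_s$ be real convex functions on a convex set $S$. If they are nowhere simultaneously negative, then $\sum_jy_jV_j\ge0$ on $S$ for some $y\in\mathbb R^s_+\setminus\{0\}$.

**Theorem 2** ([15])**.** A hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side.

## 3 Fractional representation formula for a smooth quasiconvex function

For $\gamma\in(0,1]$ and $L>0$, put

$$H:=8M\gamma^{-1-\alpha},\qquad \eta:=(2H)^{-1/\alpha},\qquad L_\gamma:=\frac2\eta\log\frac{M^2}{\eta},$$

$$E_L(u):=\frac{e^{Lu}-1}{L},\qquad \zeta(L):=\sup_{u\ge0}\Big(Hu^{1+\alpha}-\frac L4u^2\Big).$$

Then $\eta\le1/16$, $2\eta/\gamma<1/M$ and $L_\gamma\eta\ge2$. The number $L_\gamma$ decreases as $\gamma$ increases. If $\alpha=1$ and $L\ge L_\gamma$, then $L\ge4H$, so $\zeta(L)=0$.

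**Lemma 1.** Let $r\in Q_\alpha(C,M)$ and $L\ge L_\gamma$. If $x,z\in C$, $\|\nabla r(x)\|\ge\gamma$ and $\nabla r(z)\ne0$, then

$$\|\nabla r(x)\|\,\langle\mathbf n(z),x-z\rangle\le E_L\big(r(x)-r(z)\big)+\zeta(L).\tag{2}$$

*Proof.* Write $q:=\|\nabla r(x)\|$, $\Delta:=\langle\mathbf n(z),x-z\rangle$ and $\delta:=r(x)-r(z)$.

*Case 1: $|\delta|\le\eta$.* Put $\tau:=(\delta+H|\delta|^{1+\alpha})/q$. Since $H|\delta|^\alpha\le1/2$, the number $\tau$ has the sign of $\delta$, and $|\tau|\le2|\delta|/\gamma<1/M$. A step of length $|\tau|$ from $x$ therefore stays in $\Omega$. Its first-order Taylor remainder is at most

$$M|\tau|^{1+\alpha}\le\tfrac12H|\delta|^{1+\alpha}.$$

If $\delta>0$, choose a unit vector $v$ with $\tau\langle\nabla r(x),v\rangle\ge\tau q-\frac12H\delta^{1+\alpha}$. Then

$$r(x-\tau v)\le r(x)-\tau q+H\delta^{1+\alpha}=r(z),$$

and (1) gives $\Delta\le\tau\langle\mathbf n(z),v\rangle\le\tau$.

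If $\delta\le0$, every unit vector $v$ satisfies

$$r(x+|\tau|v)\le r(x)+|\tau|q+H|\delta|^{1+\alpha}=r(z).$$

By (1), $\Delta+|\tau|\langle\mathbf n(z),v\rangle\le0$. Taking the supremum over $v$ gives $\Delta\le\tau$ again. Thus

$$q\Delta\le\delta+H|\delta|^{1+\alpha}.$$

For every real $u$ we have $e^u-1-u\ge u^2/(2+|u|)$. This is clear for $u\ge0$. For $u=-w<0$ it reads $(2+w)e^{-w}\ge2-w$, which follows by differentiation. Hence

$$E_L(\delta)-\delta\ge\frac{L\delta^2}{2+L|\delta|}\ge\min\Big\{\frac{|\delta|}2,\frac{L\delta^2}4\Big\}\ge H|\delta|^{1+\alpha}-\zeta(L),$$

and (2) follows.

*Case 2: $\delta<-\eta$.* The preceding computation with $-\eta$ in place of $\delta$ gives $r(x+\frac{\eta}{2q}v)\le r(x)+\eta\le r(z)$ for every unit vector $v$. By (1),

$$q\Delta\le-\eta/2\le-1/L\le E_L(\delta).$$

*Case 3: $\delta>\eta$.* Since $(e^u-1)/u\ge e^{u/2}$ for $u>0$,

$$E_L(\delta)\ge E_L(\eta)\ge\eta e^{L\eta/2}\ge M^2\ge q\Delta.\qquad\square$$

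Averaging (2) gives a weighted Jensen inequality. For a measure $\mu$ carried by noncritical points, define

$$m_L(r,\mu):=\frac1L\log\frac{\int e^{Lr}\,\|\nabla r\|^{-1}\,d\mu}{\int\|\nabla r\|^{-1}\,d\mu}.$$

**Lemma 2.** Let $r\in Q_\alpha(C,M)$, $L\ge L_\gamma$ and $L\zeta(L)\le1/2$. For every measure $\mu$ on $\{x\in C:\|\nabla r(x)\|\ge\gamma\}$,

$$r(\operatorname{bar}\mu)\le m_L(r,\mu)+2\zeta(L).$$

*Proof.* Let $z:=\operatorname{bar}\mu$. If $\nabla r(z)=0$, then $z$ minimizes $r$ on $C$ and the claim is clear. Otherwise, divide (2) by $\|\nabla r(x)\|$ and integrate in $x$. The left side integrates to zero, so

$$e^{L(m_L(r,\mu)-r(z))}\ge1-L\zeta(L)\ge e^{-2L\zeta(L)}.\qquad\square$$

We can now prove the first main result.

**Theorem 3.** Let $r\in Q_1(C,M)$.

(a) Suppose that $\|\nabla r\|\ge\gamma$ on $C$, and let $L\ge L_\gamma$. The function

$$f(x,b):=\sup_{z\in C}\ e^{Lr(z)}\big(b+L\langle\mathbf n(z),x-z\rangle\big)$$

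is convex and Lipschitz on $X\times\mathbb R$, and

$$e^{Lr(x)}=\min_{b>0}\frac{f(x,b)}b\qquad(x\in C).$$

The minimum is attained at $b=1/\|\nabla r(x)\|$.

(b) Suppose only that $\|\nabla r\|$ is bounded away from zero on $\{x\in C:r(x)\ge t\}$ for each $t>\inf_Cr$. Then there are a continuous strictly increasing function $\psi\ge0$ and a convex Lipschitz function $f$ on $X\times\mathbb R$ such that

$$\psi(r(x))=\min_{b>0}\frac{f(x,b)}b\qquad(x\in C).$$

In particular, (b) applies to every function that is pseudoconvex with a locally Lipschitz gradient on an open convex neighborhood of a compact convex set $C\subset\mathbb R^d$.

*Proof.* (a) The function $f$ is a supremum of affine functions with uniformly bounded coefficients. For $x\in C$, the choice $z=x$ gives $f(x,b)\ge be^{Lr(x)}$. For $b=1/\|\nabla r(x)\|$, inequality (2) shows that every term of the supremum is at most $be^{Lr(x)}$.

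(b) Normalize $\inf_Cr=0$, so that $0\le r\le M^2$ on $C$. For $t>0$, put

$$\chi(t):=\inf\big(\{1\}\cup\{\|\nabla r(x)\|:x\in C,\ r(x)\ge t\}\big),$$

$$L(t):=L_{\chi(t/2)}+\frac{2M^2}{t^2}+\frac{2M^3}{t\chi(t)}.$$

The function $\chi$ is positive and nondecreasing, and $L(\cdot)$ is nonincreasing. Define

$$\psi(t):=\int_0^t\exp\Big(\int_1^vL(w/2)\,dw\Big)dv.$$

The outer integrand is increasing and is at most $1$ on $(0,1]$, so $\psi$ is finite, continuous and strictly increasing. Since $L(w/2)\ge L(t)$ for $0<w\le2t$, integrating twice from $t$ gives

$$\psi(u)-\psi(t)\ge\psi'(t)E_{L(t)}(u-t)\qquad(0\le u\le2t).\tag{3}$$

If $r(x)>0$, put

$$g(x):=\frac{\chi(r(x))}{\|\nabla r(x)\|}\in(0,1],\qquad \omega(x):=\chi(r(x))\,\psi'(r(x))\,\mathbf n(x).$$

If $r(x)=0$, put $g(x):=1$ and $\omega(x):=0$. We claim that

$$\langle\omega(z),x-z\rangle\le g(x)\big(\psi(r(x))-\psi(r(z))\big)\qquad(x,z\in C).\tag{4}$$

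Let $t:=r(z)$ and $u:=r(x)$. The claim is clear for $t=0$. For $t>0$, let $q$ and $\Delta$ be as in the proof of Lemma 1.

Suppose first that $u\ge t/2$. Then

$$\psi'(t)\,q\Delta\le\psi(u)-\psi(t).$$

For $u\le2t$, this follows from (3) and Lemma 1 with $\gamma=\chi(t/2)$. For $u>2t$, it follows from (3) at the point $2t$, because $E_{L(t)}(t)\ge L(t)t^2/2\ge M^2\ge q\Delta$. Multiply by $\chi(t)/q$. Since $(\chi(u)-\chi(t))(\psi(u)-\psi(t))\ge0$, we obtain (4).

Suppose next that $u<t/2$. The closed ball of radius $t/(2M^3)$ about $x$ lies in $\Omega$, and $r\le t$ on it. By (1), $\Delta\le-t/(2M^3)$. Using (3) and $g\le1$, we get

$$\chi(t)\psi'(t)\Delta\le-\frac{\psi'(t)}{L(t)}\le\psi(u)-\psi(t)\le g(x)\big(\psi(u)-\psi(t)\big).$$

This proves (4). Now set

$$f(x,b):=\sup_{z\in C}\big(b\,\psi(r(z))+\langle\omega(z),x-z\rangle\big).$$

The coefficients are bounded. For $x\in C$ we have $f(x,b)\ge b\psi(r(x))$, with equality at $b=g(x)$ by (4). The last assertion of the theorem follows by compactness. $\square$

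**Remark 1.** In case (a), let $F:=e^{Lr}\nabla r/\|\nabla r\|^2$. Inequality (2) becomes

$$\langle F(z),x-z\rangle\le\frac{e^{Lr(x)}-e^{Lr(z)}}{L\,\|\nabla r(x)\|\,\|\nabla r(z)\|}.$$

The right side is skew-symmetric in $(x,z)$, so $F$ is monotone on $C$. Sums of quasiconvex functions need not be quasiconvex, but nonnegative combinations of these rescaled gradients remain monotone.

The next lemma supplies the examples for Theorems 4 and 7.

**Lemma 3.** Let $\Gamma:\mathbb R\to\mathbb R^m$ satisfy $\|\Gamma\|\le1$ and $\|\Gamma'\|\le1/4$, and let $\Gamma'$ be $\alpha$-Hölder with constant $B$. For $\xi\in\mathbb R$ and $\|y\|<2$, let $r_\Gamma(\xi,y)$ be the solution $t$ of

$$t+\langle y,\Gamma(t)\rangle=\xi.$$

Then $r_\Gamma$ is quasiconvex. In the Euclidean norm, $2/3\le\|\nabla r_\Gamma\|\le3$, and $\nabla r_\Gamma$ is $\alpha$-Hölder with a constant depending only on $B$.

*Proof.* The derivative of the left side in $t$ lies in $[1/2,3/2]$. Hence the solution exists and is unique, and $r_\Gamma\le t$ is equivalent to the linear inequality $\xi\le t+\langle y,\Gamma(t)\rangle$. The implicit function theorem gives

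$$\nabla r_\Gamma=\frac{(1,-\Gamma(r_\Gamma))}{1+\langle y,\Gamma'(r_\Gamma)\rangle}.$$

This yields the norm bounds. In particular, $r_\Gamma$ is Lipschitz. The maps $y$, $\Gamma(r_\Gamma)$ and $\Gamma'(r_\Gamma)$ are therefore bounded and $\alpha$-Hölder, which gives the last assertion. $\square$

**Theorem 4.** Let $C=[-1,2]\times[0,1]$. There is a function $r$ that belongs, for every $\alpha<1$, to some class $Q_\alpha(C,M,2/3)$ and has no representation

$$\psi(r(x))=\min\Big\{\frac{f(x,w)}{g(x,w)}:(x,w)\in D\Big\}\qquad(x\in C).$$

Here $\psi$ is any strictly increasing function, $w$ ranges over any vector space, $D$ is convex, $f\ge0$ is convex on $D$, and $g>0$ is concave on $D$.

*Proof.* For small $a>0$, choose disjoint intervals in $(1/4,3/4)$ of lengths $a/(k\log^2(k+1))$, $k\ge1$. Let $\Gamma'$ be the symmetric tent of height $a/k$ on the $k$th interval and zero elsewhere, and let $\Gamma(0)=0$. Then $\Gamma'$ is $\alpha$-Hölder for every $\alpha<1$ and has unbounded variation. Put $r:=r_\Gamma$, and suppose that a representation exists.

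Let $g(x)$ denote the denominator at a minimizer for $x$. Convexity of $f$ and concavity of $g$ give, for $z=(1-\lambda)x+\lambda x'$ and $\lambda\in[0,1]$,

$$(1-\lambda)g(x)\big[\psi(r(x))-\psi(r(z))\big]+\lambda g(x')\big[\psi(r(x'))-\psi(r(z))\big]\ge0.\tag{5}$$

For $i\in\{0,1\}$ and $t,v\in[0,1]$ with $t\ne v$, put

$$\beta_i(t):=t+i\Gamma(t),\qquad G_i(t):=g(\beta_i(t),i),\qquad D_i(t,v):=\frac{\psi(v)-\psi(t)}{\beta_i(v)-\beta_i(t)}>0.$$

The point $(\beta_i(t),i)$ has level $t$. If $t<v<u$, the segment from $(\beta_i(t),i)$ to $(\beta_j(u),j)$ meets the level $v$ where

$$(1-\lambda)(\beta_i(v)-\beta_i(t))=\lambda(\beta_j(u)-\beta_j(v)).$$

Thus (5) gives

$$G_i(t)D_i(t,v)\le G_j(u)D_j(v,u)\qquad(i,j\in\{0,1\}).\tag{6}$$

Take any partition $0=t_0<t_1=\frac14<\dots<t_m=\frac34<t_{m+1}=1$. Write $D_i^k:=D_i(t_k,t_{k+1})$ and

$$a_k:=\log\frac{G_0(t_k)}{G_1(t_k)},\qquad \sigma_k:=\log\frac{D_0^k}{D_1^k},\qquad \Pi_k:=\prod_{i=0}^1G_i(t_k)G_i(t_{k+1})D_i^k.$$

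If positive numbers satisfy $\max(P_0,P_1)\le\min(P_0',P_1')$, then

$$\Big|\log\frac{P_0}{P_1}\Big|+\Big|\log\frac{P_0'}{P_1'}\Big|\le\log\frac{P_0'P_1'}{P_0P_1}.$$

By (6), this applies to $P_i=G_i(t_k)D_i^k$ and $P_i'=G_i(t_{k+2})D_i^{k+1}$. It yields

$$|a_k+\sigma_k|+|a_{k+2}+\sigma_{k+1}|\le\log(\Pi_{k+1}/\Pi_k)\qquad(0\le k\le m-1).$$

Summing and using the triangle inequality, we find

$$\sum_{k=2}^{m-1}|\sigma_k-\sigma_{k-1}|\le\log(\Pi_m/\Pi_0).$$

The right side does not depend on the partition. On the other hand, $e^{\sigma_k}$ is the mean of $1+\Gamma'$ on $[t_k,t_{k+1}]$. Choosing arbitrarily short intervals at any finite set of points of $(1/4,3/4)$, we conclude that $\log(1+\Gamma')$ has bounded variation there. This contradicts the choice of $\Gamma'$. $\square$

## 4 Approximate efficiency for a constrained quasiconvex vector minimization problem

Let $r_j\in Q_1(C,M,\gamma)$, and let $f_j$ be given by Theorem 3(a). After the change of scale $t\mapsto e^{Lt}$, problem $(P)$ has the same efficient outcomes as

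$$\min\Big\{\Big(\frac{f_1(x,b_1)}{b_1},\dots,\frac{f_s(x,b_s)}{b_s}\Big):x\in S,\ b\in[1/M,1/\gamma]^s\Big\}.$$

This is a fractional program of the kind studied in [11, Section 5]. Its sequential optimality conditions can be written in terms of the original criteria. The multipliers come from the usual separation argument (compare [16]).

**Theorem 5.** Let $X$ be a reflexive Banach space, let $C$ be closed, and let the $h_i$ be epi-closed. Let $r_j\in Q_1(C,M,\gamma)$, $L\ge L_\gamma$, $\bar x\in S$ and $\nu_j:=r_j(\bar x)-\varepsilon_j$. Then $\bar x$ is weakly $\boldsymbol\varepsilon$-efficient if and only if there are $y\in\mathbb R^s_+\setminus\{0\}$ and $v^*_{i,n}\in(Z_i^+)^*$ such that

$$\sum_{j=1}^sy_j\frac{e^{Lr_j(x)}-e^{L\nu_j}}{\|\nabla r_j(x)\|}+\sum_{i=1}^p\langle v_{i,n}^*,h_i(x)\rangle\ge-\frac1n\tag{7}$$

for all $n\ge1$ and all $x\in C\cap\bigcap_i\operatorname{dom}h_i$.

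*Proof.* If (7) holds, its first sum is nonnegative on $S$. Hence no feasible $x$ has $r_j(x)<\nu_j$ for all $j$.

Conversely, consider the convex Lipschitz functions

$$V_j(x):=\min_{1/M\le b\le1/\gamma}\big(f_j(x,b)-e^{L\nu_j}b\big).$$

For $x\in C$, Theorem 3(a) shows that $V_j(x)<0$ implies $r_j(x)<\nu_j$, and that

$$V_j(x)\le\big(e^{Lr_j(x)}-e^{L\nu_j}\big)/\|\nabla r_j(x)\|.\tag{8}$$

By Theorem 1, $\varphi:=\sum_jy_jV_j\ge0$ on $S$ for some $y\in\mathbb R_+^s\setminus\{0\}$. Let $D$ be the set of $(u,v_1,\dots,v_p)$ for which some $x\in C$ satisfies $\varphi(x)\le u$ and $v_i-h_i(x)\in Z_i^+$ for all $i$. This set is convex. It is closed because $C$ is weakly compact and the epigraphs are weakly closed.

Since $(-1/n,0)\notin D$, there are $\lambda\in\mathbb R$ and $v_{i,n}^*\in Z_i^*$ with

$$\lambda u+\sum_i\langle v_{i,n}^*,v_i\rangle>-\lambda/n\quad\text{on }D.$$

The point $(\varphi(\bar x),0)\in D$ shows that $\lambda>0$, so we may take $\lambda=1$. Adding elements of $Z_i^+$ to $v_i$ shows that $v_{i,n}^*\in(Z_i^+)^*$. Evaluating at $(\varphi(x),h_1(x),\dots,h_p(x))$ and using (8) gives (7). $\square$

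We now turn from one solution to the whole frontier. The next lemma requires no convexity. Its point is that rounding the weights of a suitable game causes an error of second order.

Let $S'$ be a nonempty set, and let $R_j:S'\to[1,e^{A_j}]$, $g_j:S'\to[1,\kappa]$ and $\tau_j>0$ for $j=1,\dots,s$. Put

$$\rho_j:=\tfrac14\sqrt{e^{\tau_j}-1},\qquad\rho:=\min_j\rho_j,\qquad K_j:=\left\lceil\frac{\log(1+\sqrt s\,\kappa e^{A_j}\rho_j/\rho)}{\log(1+\rho_j)}\right\rceil.$$

For $c\in\mathbb R^s_+$ and $z,x\in S'$, put

$$\Phi_c(z,x):=\sum_{j=1}^sc_j\,g_j(z)g_j(x)\big(R_j(z)^2-R_j(x)^2\big).$$

**Lemma 4.** There is a set $W\subset(0,1]^s$, depending only on $\kappa$, the $A_j$ and the $\tau_j$, with $|W|\le\sum_i\prod_{j\ne i}K_j$ and the following properties.

1) For each $c\in W$, some measure $\mu_c$ on $S'$ with at most $2s+1$ atoms satisfies

$$\int\Phi_c(z,x)\,d\mu_c(z)\le16\rho^2\qquad(x\in S').\tag{9}$$

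2) Let $(\mu_c)_{c\in W}$ be any measures on $S'$ satisfying (9). For each $x\in S'$, some convex combination $\mu$ of them satisfies

$$\int g_jR_j\,d\mu\le e^{\tau_j}R_j(x)\int g_j\,d\mu\qquad(j=1,\dots,s).\tag{10}$$

*Proof.* Put

$$\sigma_j:=\big((1+\rho_j)^{K_j}-1\big)^{-2},\qquad c_{j,k}:=\sigma_j\big((1+\rho_j)^k-1\big)^2.$$

Then $0=c_{j,0}<\dots<c_{j,K_j}=1$ and

$$\sigma_j\rho_j^2\,\kappa^2e^{2A_j}\le\rho^2/s.\tag{11}$$

Let $W$ consist of the vectors $(c_{1,k_1},\dots,c_{s,k_s})$, $1\le k_j\le K_j$, with some coordinate equal to $1$.

1) Let $T:=(g_jR_j^2,g_j)_{j\le s}$, a bounded map into $\mathbb R^{2s}$. Then $\Phi_c(z,x)=\mathcal B(T(z),T(x))$ for a skew-symmetric bilinear form $\mathcal B$. The game $\mathcal B$ on the compact convex set $\overline{\operatorname{conv}}\,T(S')$ has value zero. Hence some point $a$ of this set satisfies $\mathcal B(a,T(x))\le0$ for all $x$. Approximate $a$ by a point of $\operatorname{conv}T(S')$ and apply Carathéodory's theorem.

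2) Let $t\in[0,1]^s$ with $\max_jt_j=1$. Round each $t_j$ up to a positive grid value $c_j=c_{j,k}$, so that $c_{j,k-1}\le t_j\le c_j$. Then $c\in W$, and

$$\sqrt{c_j}-\sqrt{t_j}\le\sqrt{\sigma_j}\,\rho_j(1+\rho_j)^{k-1}\le\rho_j(\sqrt{t_j}+\sqrt{\sigma_j}).$$

Consequently,

$$\frac{(c_j-t_j)^2}{c_j}\le4(\sqrt{c_j}-\sqrt{t_j})^2\le8\rho_j^2(t_j+\sigma_j).\tag{12}$$

Fix $x\in S'$ and define the following functions of $z$:

$$w_j:=\frac{R_j(z)}{R_j(x)},\qquad B_j:=g_j(z)g_j(x)R_j(x)^2,\qquad Q:=\sum_j\rho_j^2t_jB_j.$$

We have $1\le B_j\le\kappa^2e^{2A_j}$. Hence $Q\ge\rho^2\ge\sum_j\rho_j^2\sigma_jB_j$ by (11). Moreover,

$$c_j(w_j^2-1)+\frac{(c_j-t_j)^2}{c_j}-2t_j(w_j-1)=\frac{(c_jw_j-t_j)^2}{c_j}\ge0.$$

Multiplying by $B_j$, summing and using (12), we obtain

$$2\sum_jt_jB_j(w_j-1)\le\Phi_c(z,x)+16Q.$$

By (9), the $\mu_c$-integral of the right side is at most $32\int Q\,d\mu_c$. Since $1+16\rho_j^2=e^{\tau_j}$, this says that

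$$\langle t,v^c\rangle\le0,\qquad\text{where }v_j^c:=\int B_j(w_j-e^{\tau_j})\,d\mu_c.$$

Thus no $t\in\mathbb R^s_+$ has positive inner product with all the vectors $v^c$, $c\in W$. By separation, their convex hull meets $-\mathbb R^s_+$. The corresponding combination $\mu$ satisfies (10), as one sees after dividing by $g_j(x)R_j(x)$. $\square$

To estimate $K_j$, write $u=\sqrt{\tau_j}$. Then $\rho_j\ge\frac u4e^{u^2/4}\ge\frac u5e^{u/5}\ge e^{u/5}-1$, so $\log(1+\rho_j)\ge\sqrt{\tau_j}/5$. Therefore

$$K_j\le2+\frac{5\big(A_j+\log(2\sqrt s\,\kappa)+\log^+(1/\rho)\big)}{\sqrt{\tau_j}}.\tag{13}$$

If all the $\tau_j$ are equal, then $\rho_j/\rho=1$ and the term $\log^+(1/\rho)$ can be omitted.

The following theorem is the second main result.

**Theorem 6.** Let $X$ be any normed space, let $S$ be any nonempty convex subset of $C$, and let $0<\varepsilon\le1/2$.

(a) If $r_1,\dots,r_s\in Q_\alpha(C,M,\gamma)$, then

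$$N(\varepsilon)\le c_1\,\varepsilon^{-(s-1)/(1+\alpha)},$$

where $c_1$ depends only on $s,\alpha,M,\gamma$.

(b) Suppose that $r_1,\dots,r_s\in Q_1(C,M)$ and that, for some $\theta\in(0,1)$ and $\gamma\in(0,1]$,

$$\|\nabla r_j(x)\|\ge\gamma\big(r_j(x)-\inf\nolimits_Cr_j\big)^\theta\qquad(x\in C,\ j=1,\dots,s).\tag{14}$$

Then $N(\varepsilon)\le c_2\,\varepsilon^{-(s-1)/2}\log^s(1/\varepsilon)$, where $c_2$ depends only on $s,\theta,M,\gamma$.

In particular, (b) applies to criteria that are real analytic and pseudoconvex on an open convex neighborhood of a compact convex set $C\subset\mathbb R^d$.

*Proof.* Normalize $\inf_Cr_j=0$, so that $0\le r_j\le M^2$ on $C$.

(a) Define $u_0$ by $Hu_0^{1+\alpha}=\varepsilon/4$, and put $L:=\max\{L_\gamma,4Hu_0^{\alpha-1}\}$. Considering $u\le u_0$ and $u\ge u_0$ separately gives $\zeta(L)\le\varepsilon/4$. Also,

$$L=O\big(\varepsilon^{-(1-\alpha)/(1+\alpha)}\big),$$

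so $L\varepsilon\to0$ as $\varepsilon\to0$. Since $N$ is nonincreasing, we may assume that $L\zeta(L)\le1/2$.

Apply Lemma 4 to $S'=S$ with

$$R_j=e^{Lr_j},\quad g_j=M/\|\nabla r_j\|,\quad A_j=LM^2,\quad\kappa=M/\gamma,\quad\tau_j=L\varepsilon/2.$$

The $\tau_j$ are equal, so (13) gives $K_j=O(\sqrt{L/\varepsilon})=O(\varepsilon^{-1/(1+\alpha)})$. The set $A$ of all atoms of the $\mu_c$ therefore has the required size.

For $x\in S$, inequality (10) provides a measure $\mu$ on $A$ with $m_L(r_j,\mu)\le r_j(x)+\varepsilon/2$ for all $j$. By Lemma 2, $r_j(\operatorname{bar}\mu)\le r_j(x)+\varepsilon$.

(b) Put $k_0:=\lceil\log_2(M^2/\varepsilon)\rceil$ and

$$I_0:=[0,2^{-k_0}M^2],\qquad I_k:=(2^{-k}M^2,2^{1-k}M^2]\quad(1\le k\le k_0).$$

If $r_j(x)\in I_k$ with $k\ge1$, then $\|\nabla r_j(x)\|\ge\gamma_k:=\gamma2^{-k\theta}$. The numbers $\Lambda_k:=L_{\gamma_k}$ lie between two positive constant multiples of $k4^{k\theta}$.

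Partition $S$ according to the indices $k_j$ for which $r_j(x)\in I_{k_j}$. Apply Lemma 4 to each nonempty part, with $\kappa=M/\gamma_{k_0}$ and the following data.

- If $k_j=k\ge1$, take $R_j=\exp(\Lambda_k(r_j-2^{-k}M^2))$, $g_j=M/\|\nabla r_j\|$, $A_j=\Lambda_k2^{-k}M^2$ and $\tau_j=\Lambda_k\varepsilon$.
- If $k_j=0$, take $R_j=g_j=1$, $A_j=0$ and $\tau_j=1$.

Let $x$ belong to one part, and let $\mu$ be the measure on that part given by (10). If $k_j\ge1$, Lemma 2 with $\gamma_{k_j}$ yields $r_j(\operatorname{bar}\mu)\le r_j(x)+\varepsilon$. If $k_j=0$, quasiconvexity yields $r_j(\operatorname{bar}\mu)\le\varepsilon$. The atoms from all parts thus form an $\varepsilon$-generating set.

It remains to count them. Let $\ell:=\log(1/\varepsilon)$. We have $\rho\ge\sqrt\varepsilon/4$ and $\log\kappa=O(\ell)$. By (13), $K_j\le K(k_j)$, where $K(0)=O(\ell)$ and

$$K(k)=O\Big(1+\varepsilon^{-1/2}\big(2^{-k}\Lambda_k^{1/2}+\ell\Lambda_k^{-1/2}\big)\Big)\qquad(k\ge1).$$

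Since $0<\theta<1$, we get $\sum_{k=0}^{k_0}K(k)=O(\ell\varepsilon^{-1/2})$. The number of atoms is at most

$$(2s+1)\,s\,(k_0+1)\Big(\sum_{k=0}^{k_0}K(k)\Big)^{s-1}=O\big(\ell^s\varepsilon^{-(s-1)/2}\big).$$

Finally, the Łojasiewicz inequality [18] states that an analytic function satisfies $\|\nabla r\|\ge c|r-r(x_0)|^\theta$ near each critical point $x_0$, for some $c>0$ and $\theta\in(0,1)$. For a pseudoconvex function these points are minimizers, so compactness gives (14). $\square$

**Remark 2.** The proof of (a) gives an explicit model of the frontier. Each $e^{Lm_L(r_j,\mu)}$ is a linear fractional function of the measure $\mu$ on $A$, determined by the values and gradient norms of $r_j$ on $A$. The vectors $(m_L(r_j,\mu))_j$ and the feasible outcomes dominate one another within $\varepsilon/2$.

We next show that the exponent in (a) is exact.

**Theorem 7.** For $s\ge2$ there are constants $M\ge1$ and $c_3>0$ with the following property. For all $\alpha\in(0,1]$ and $0<\varepsilon\le1/2$, there are a polytope $S=C$ in a Euclidean space, of dimension depending on $\varepsilon$, and criteria $r_1,\dots,r_s\in Q_\alpha(C,M,2/3)$ such that

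$$N(\varepsilon)\ge c_3\,\varepsilon^{-(s-1)/(1+\alpha)}.$$

*Proof.* Fix a smooth function $\beta:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\beta(0)=1$. For an integer $m\ge1$, put

$$a:=a_0m^{-1-\alpha},\qquad\Gamma(t):=a\sum_{k=1}^m\beta(mt-k)\,\mathbf e_k\in\mathbb R^m.$$

Then $\|\Gamma'\|=O(a_0m^{-\alpha})$ and $\|\Gamma''\|=O(a_0m^{1-\alpha})$. For a small absolute constant $a_0\le1$, Lemma 3 therefore applies with $B=1$. Take

$$m:=\big\lfloor(a_0/(3s\varepsilon))^{1/(1+\alpha)}\big\rfloor.$$

If $m=0$, the trivial bound $N(\varepsilon)\ge1$ suffices. Otherwise $s\varepsilon\le a/3<1/(2m)$.

In $(\mathbb R\times\mathbb R^m)^s$, with coordinates $(\xi_j,y_j)_{j\le s}$, define $r_j:=r_\Gamma(\xi_j,y_j)$. Choose an integer $n_0$ for which

$$J:=\Big\{k\in\{1,\dots,m\}^s:\sum_jk_j=n_0\Big\}$$

has at least $m^{s-1}/s$ elements. For $k\in J$, the point $x^k:=(k_j/m+a,\mathbf e_{k_j})_{j\le s}$ satisfies $r_j(x^k)=k_j/m$. Let $S:=\operatorname{conv}\{x^k:k\in J\}$. Its diameter is at most $\sqrt{3s}$, so Lemma 3 gives $r_j\in Q_\alpha(S,M,2/3)$ with $M$ depending only on $s$.

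Let $A\subset S$ be $\varepsilon$-generating, and fix $k\in J$. Some $z=(\xi_j,y_j)_j\in\operatorname{conv}A$ has $t_j:=r_j(z)\le k_j/m+\varepsilon$ for all $j$. On $S$, each $y_j$ is a probability vector and $\sum_j\xi_j=n_0/m+sa$. Hence

$$s\varepsilon\ge\sum_j\Big(t_j-\frac{k_j}m\Big)=\sum_j\big(a-\langle y_j,\Gamma(t_j)\rangle\big)\ge0.$$

It follows that $|t_j-k_j/m|\le s\varepsilon<1/(2m)$, so $\langle y_j,\Gamma(t_j)\rangle\le a\,y_{j,k_j}$. The last display then gives

$$\sum_j(1-y_{j,k_j})\le s\varepsilon/a\le1/3.$$

The left side is affine in $z$, so some point of $A$ satisfies the same inequality. That point has $y_{j,k_j}\ge2/3$ for all $j$, which determines $k$. Thus $|A|\ge|J|\ge m^{s-1}/s$. $\square$

## 5 Application to sums of quasiconvex functions

A sum of quasiconvex functions may have many local minima. The standard instance is the sum-of-ratios problem, which is NP-hard [14] and has approximation schemes for a fixed number of linear ratios [8]. We consider arbitrary criteria in $Q_1(C,M,\gamma)$, where $C\subset\mathbb R^d$ is compact and convex, the norm is Euclidean, and $C,M,\gamma$ are known.

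An *evaluation* at $x\in C$ returns all the $r_j(x)$ and $\nabla r_j(x)$. We count evaluations only, not arithmetic operations. Write $\mathbf r:=(r_1,\dots,r_s)$.

**Theorem 8.** Let $s\ge2$ and $0<\varepsilon\le1/2$.

(a) There is a deterministic procedure that makes $O(d\,\varepsilon^{-(s-1)/2}\log(1/\varepsilon))$ evaluations, with a constant depending only on $s,M,\gamma$, and has the following property. For every $U:\mathbb R^s\to\mathbb R$ that is nondecreasing and $1$-Lipschitz for the maximum norm, these evaluations determine a point $z\in C$ with

$$U(\mathbf r(z))\le\min_CU\circ\mathbf r+\varepsilon.$$

(b) For $d=s-1$ and suitable $M,\gamma$ depending only on $s$, every deterministic procedure needs $\Omega(\varepsilon^{-(s-1)/2})$ evaluations in the worst case as $\varepsilon\to0$, even when $U$ is the arithmetic mean.

*Proof.* (a) Let $L:=L_\gamma$, and evaluate at one point $x_0\in C$. Use Lemma 4 on $C$ with

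$$R_j=e^{L(r_j-r_j(x_0)+M^2)},\quad g_j=M/\|\nabla r_j\|,\quad A_j=2LM^2,\quad\kappa=M/\gamma,\quad\tau_j=L\varepsilon.$$

Then $|W|=O(\varepsilon^{-(s-1)/2})$ and $16\rho^2\ge\varepsilon$. Let $\mathbf n_j$ be the normalized gradient of $r_j$. Lemma 1 with $2L$ in place of $L$ gives

$$\Phi_c(z,x)\le\langle F_c(z),z-x\rangle,\qquad F_c:=2LM\sum_jc_jg_jR_j^2\,\mathbf n_j.$$

The absolute value of the right side is at most a constant $V=V(s,M,\gamma)$.

For each $c\in W$ we construct $\mu_c$ by the center-of-gravity method. The measure is an accuracy certificate in the sense of [20]. Work in the affine hull of $C$, starting from $C_0:=C$. Let $z_k$ be the centroid of $C_{k-1}$, evaluate there, and put

$$C_k:=\{x\in C_{k-1}:\langle F_c(z_k),z_k-x\rangle\ge0\}.$$

If the cutting function vanishes identically on $C$, the Dirac measure at $z_k$ satisfies (9), and we stop. Otherwise, Theorem 2 gives $0<\operatorname{vol}C_k\le(1-1/e)^k\operatorname{vol}C$.

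The function $\varphi_k(x):=\min_{i\le k}\langle F_c(z_i),z_i-x\rangle$ is concave and at least $-V$ on $C$. If $\varphi_k(x')>\varepsilon$ for some $x'\in C$, then

$$(1-\lambda)x'+\lambda C\subset C_k,\qquad\lambda:=\varepsilon/(\varepsilon+V).$$

This forces $\lambda^d\le(1-1/e)^k$. Hence $\max_C\varphi_k\le\varepsilon$ after $k=O(d\log(1/\varepsilon))$ steps. By the minimax theorem, some measure $\mu_c$ on $\{z_1,\dots,z_k\}$ satisfies (9).

Given $U$, choose a measure $\mu$ on the set of all evaluated points that minimizes

$$U\big(m_L(r_1,\mu),\dots,m_L(r_s,\mu)\big).$$

This requires no further evaluation. By (10), the minimum is at most $\min_CU\circ\mathbf r+\varepsilon$. By Lemma 2, the point $z:=\operatorname{bar}\mu$ has the required property.

(b) Let $C=[1,2]^{s-1}$ and

$$r_j(x)=\log x_j\quad(j<s),\qquad r_s(x)=-\sum_{j<s}\log x_j-w(x).$$

Divide $C$ into $m^{s-1}$ equal cubes. Let $w$ be zero, or a scaled copy of a fixed smooth bump, of height $a/m^2$, supported inside one cube. For small $a=a(s)>0$, the function $r_s$ is convex near $C$. All the criteria then belong to $Q_1(C,M,1/4)$ with $M$ independent of $m$, and their mean is $-w/s$.

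Suppose that a procedure makes fewer than $m^{s-1}-1$ evaluations when $w=0$. Then the interior of some cube contains neither an evaluated point nor the output. Placing the bump there leaves all answers unchanged and produces the error $a/(sm^2)$. Take the largest $m$ for which this error exceeds $\varepsilon$. $\square$

We end with criteria to which these theorems apply, although no change of scale makes them convex.

**Example 1.** Let $x=(x_0,\dots,x_T)\in(0,\infty)^{T+1}$ consist of an outlay $x_0$ and later receipts. Its break-even discount factor $\varrho(x)$ is the unique $t>0$ with

$$\sum_{k=1}^Tx_kt^k=x_0.$$

Minimizing $\varrho$ amounts to maximizing the internal rate of return $1/\varrho-1$. The function $\varrho$ is analytic and $\partial\varrho/\partial x_0>0$. It is quasiconvex, since $\varrho(x)\le t$ is a linear inequality in $x$ for each $t>0$.

Suppose that $\varphi=\psi\circ\varrho$ were convex on some nonempty open convex set, with $\psi$ strictly increasing. Since $\varphi$ is constant along rays, every $x^*\in\partial\varphi(x)$ satisfies $\langle x^*,x\rangle=0$. For a fixed $\lambda>1$ close to $1$ and all $x'$ near $x$,

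$$\varphi(x')=\varphi(\lambda x')\ge\varphi(x)+\langle\lambda x^*,x'-x\rangle.$$

Thus $\lambda\,\partial\varphi(x)\subset\partial\varphi(x)$. This set is nonempty and bounded, so it equals $\{0\}$. Hence $\varphi$ is constant, a contradiction.

Now consider $s$ cash flows $x^1,\dots,x^s$, one for each of $s$ scenarios, with criteria $r_j:=\varrho(x^j)$. Let $C$ be a compact box in the open positive orthant. Then $r_j\in Q_1(C,M,\gamma)$ for suitable $M$ and $\gamma$. For every nonempty convex set $S\subset C$ of achievable cash flows, Theorem 3 turns the problem into a multiobjective fractional program, and Theorem 6 gives $N(\varepsilon)=O(\varepsilon^{-(s-1)/2})$.

## 6 Conclusion

On compact convex sets in $\mathbb R^d$, a single denominator removes the obstruction to convexifying a pseudoconvex function with a Lipschitz gradient. Multiobjective fractional programming therefore contains the vector problems with such criteria. For quasiconvex criteria with $\alpha$-Hölder gradients bounded away from zero on a bounded convex set, the sharp dimension-free approximation exponent is $(s-1)/(1+\alpha)$. We have not determined whether the logarithmic factors in Theorems 6(b) and 8(a) are necessary.
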